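\documentclass[11pt,english]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Bc}{\overline{B}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\fsub}{\widehat{\partial}}
\newcommand{\slope}{\mathfrak{s}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Minimal Domain of the Core Subdifferential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
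This paper determines how small the domain of Voisei's core subdifferential,
taken in the norm metric, can be for a function with a given modulus of
continuity. For $0<\alpha<1$, every $\alpha$-H\"older function on an open
subset of an Asplund space has core subgradients on a set of
non-$\sigma$-finite $\alpha$-dimensional Hausdorff measure, although its
Fr\'echet subdifferential may be empty outside a countable set. The exponent
$\alpha$ is optimal in every nonzero separable space, of finite or infinite
dimension. More generally, let $\omega$ be a concave non-Lipschitz modulus and
$h$ a gauge. On the unit ball of a nonzero separable Banach space, all functions
with modulus $\omega$ have a core domain of positive $h$-measure if and only if
the space is Asplund and $\liminf_{t\downarrow0}h(t)/\omega(t)>0$. The lower
bound comes from an alternative valid when the dual is separable: either
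Fr\'echet subgradients exist on a set of positive length, or the core is the
whole dual space on a residual set of non-$\sigma$-finite $\omega$-measure. For
Lipschitz functions on $\R^n$, the complements of core domains are exactly the
countable unions of closed uniformly porous sets.
\end{abstract}

\section{Introduction}

The first question about a subdifferential is where it is nonempty. For
Lipschitz functions on $\R^n$, Rademacher's theorem gives subgradients almost
everywhere. Below the Lipschitz class the standard substitute is topological: a
lower semicontinuous function on an Asplund space has Fr\'echet subgradients on
a dense subset of its domain \cite{Fabian}. That subset can be very small.
Following the study of the van der Waerden function by G\'ora and Stern
\cite{GS}, Ferrera and G\'omez Gil \cite{FG} showed that every countable dense
subset of a separable Hilbert space is the exact set of subdifferentiability
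points of some continuous function.

Voisei \cite{Voisei} introduced the core subdifferential $\eth f$. It asks for
the Fr\'echet estimate
\[
f(x)+\langle u-x,x^*\rangle\le f(u)+o(r)\qquad(\|u-x\|\le r)
\]
only along some sequence of radii $r\downarrow0$. The core contains the
Fr\'echet subdifferential, and through this inclusion it inherits a fuzzy
minimum principle and a dense domain on Asplund spaces
\cite[Theorems 6 and 7]{Voisei}. The purpose of this paper is to find out how
far that existence statement can be improved. It turns out that the core
satisfies a quantitative existence theorem which is false for Fr\'echet
subgradients, and that the optimal bound does not depend on the dimension of
the space.

The lower bound is proved first. Let $f$ have a concave modulus of continuity
$\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$, and let $X^*$ be
separable. Theorem~\ref{thm:alternative} shows that if the Fr\'echet
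subdifferential is empty outside a set of length zero, then $\eth f(x)=X^*$ on
a residual set whose Hausdorff measure $\Hm^\omega$ is not $\sigma$-finite. It
follows that, on every Asplund space, the domain of $\eth f$ is never
$\sigma$-finite for $\Hm^\omega$ (Theorem~\ref{thm:lower}). The mechanism is
Diophantine. Approximate local minimizers play the part of rational numbers,
and core subgradients appear at the points that are very well approximated by
them. The passage to Hausdorff measure adapts the mass transference argument of
Beresnevich and Velani \cite{BV}.

The matching examples are constructed next. On every nonzero separable Banach
space, and for every gauge $h$ with
$\liminf_{t\downarrow0}h(t)/\omega(t)=0$, Theorem~\ref{thm:example} gives a
function with modulus $\omega$ whose core domain is $\Hm^h$-null and whose
Fr\'echet domain is countable. Theorem~\ref{thm:exact} combines the two bounds.
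In particular, for $0<\alpha<1$,
\[
\min_{f\ \alpha\text{-H\"older}}\ \dim_H\{x\mid\eth f(x)\ne\emptyset\}=\alpha
\]
on the line, on $\R^n$, on $\ell_2$, and on every other nonzero separable
Asplund space. The closest precedent known to us is due to Donaire, Llorente
and Nicolau \cite{DLN}. They proved that a function in the Zygmund class on
$\R^n$ has bounded difference quotients on a set of dimension at least one, and
that one is optimal for every $n$. For the core we know of no earlier lower
bound beyond density.

The last part of the paper examines the neighboring statements. The lower bound
fails for lower semicontinuous functions, and it fails for the two-sided
version of the core studied by Dymond and Maleva \cite{DM}. For Lipschitz
functions on $\R^n$, Theorem~\ref{thm:lipschitz} describes the possible core
domains exactly.

\section{The core subdifferential and the size of its domain}

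Let $X\ne\{0\}$ be a real Banach space and let $U\subset X$ be nonempty and
open. Closed balls are denoted by $\Bc(x;r)$. For $f:U\to\R$ and
$\Bc(x;r)\subset U$, put
\[
\Delta_f(x;r):=f(x)-\inf_{\Bc(x;r)}f\ \ge0 .
\]

\begin{definition}[core subdifferential]
The \emph{lower scale slope} and the \emph{core subdifferential} of $f$ at
$x\in U$ are
\[
\slope f(x):=\liminf_{r\downarrow0}\frac{\Delta_f(x;r)}{r},
\qquad
\eth f(x):=\{x^*\in X^*\mid\slope(f-x^*)(x)=0\}.
\]
\end{definition}

By \cite[Theorem 12]{Voisei}, this is the core associated with the norm metric.
It does not change under equivalent renormings. Replacing the lower limit by a
limit gives the Fr\'echet subdifferential $\fsub f(x)$. Write
\[
D(f):=\{x\mid\eth f(x)\ne\emptyset\},\qquad
\widehat D(f):=\{x\mid\fsub f(x)\ne\emptyset\},\qquad
D_*(f):=\{x\mid\eth f(x)=X^*\}.
\]
If $g$ is $L$-Lipschitz, then
\begin{equation}\label{eq:lip}
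|\Delta_{f+g}(x;r)-\Delta_f(x;r)|\le Lr .
\end{equation}
Hence $\eth f(x)$ is norm closed, and
$\widehat D(f)\cup D_*(f)\subset D(f)\subset\{\slope f<\infty\}$.

\begin{definition}[moduli and gauges]
A \emph{non-Lipschitz modulus} is a concave increasing homeomorphism $\omega$
of $[0,\infty)$ with $\omega(t)/t\to\infty$ as $t\downarrow0$. The class
$C^\omega(U)$ consists of the functions $f:U\to\R$ such that
$|f(x)-f(y)|\le K\omega(\|x-y\|)$ for some $K$ and all $x,y\in U$. A
\emph{gauge} is a continuous nondecreasing function
$h:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. Its Hausdorff measure is
\[
\Hm^h(E):=\sup_{\delta>0}\ \inf\Bigl\{\sum_{i=1}^\infty h(\diam A_i)\Bigm|
E\subset\bigcup_{i=1}^\infty A_i,\ \diam A_i\le\delta\Bigr\}.
\]
For $h(t)=t^\alpha$ we write $\Hm^\alpha$, and we call $\Hm^1$ \emph{length}.
\end{definition}

From now on $\omega$ is a non-Lipschitz modulus. It is subadditive, and
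\begin{equation}\label{eq:concave}
\min\{1,s/\rho\}\le\omega(s)/\omega(\rho)\qquad(s\ge0,\ \rho>0).
\end{equation}
A set that is $\sigma$-finite for $\Hm^\omega$ is separable and has length
zero.

We use three standard facts; see \cite[Chapters I and II]{DGZ} for the first
two and \cite{Fabian} for the third.
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=3em]
\item A separable Banach space is Asplund if and only if its dual is separable.
In that case it has an equivalent norm that is Fr\'echet differentiable away
from $0$.
\item Every non-Asplund space has an equivalent norm that is nowhere Fr\'echet
differentiable.
\item If $X$ is Asplund and $f:U\to\R$ is lower semicontinuous, then
$\widehat D(f)$ is dense in $U$.
\end{enumerate}

The first lemma is a one-dimensional argument of Denjoy--Young--Saks type. A
\emph{well} of $g:(0,R)\to\R$ is an interval $J=[t-r,t+r]\subset(0,R)$, $r>0$,
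such that $g(t)=\min_Jg$.

\begin{lemma}[covering by wells]\label{lem:wells}
Let $g:(0,R)\to\R$ be continuous, with $\fsub g(t)=\emptyset$ for almost every
$t$. For all $\gamma,\delta>0$ there are finitely many disjoint wells of $g$,
each of length less than $\delta$, whose total length is at least
$R/(1+\gamma)$.
\end{lemma}

\begin{proof}
Let $A$ be the set of points that lie in no well of length less than $\delta$.
Let $a<b$ be points of $A$ with $b-a<\delta$. If $\min_{[a,b]}g$ were attained
at an interior point $t$, then $r=\min\{t-a,b-t\}$ would give a well of length
less than $\delta$ containing $a$ or $b$. Therefore
\begin{equation}\label{eq:quasi}
g\ge\min\{g(a),g(b)\}\quad\text{on }[a,b].
\end{equation}
Fix one such pair $a_0<b_0$ and put $A_0:=A\cap[a_0,b_0]$. On $[a_0,b_0]$
define the monotone functions
\[
g_-(u):=\sup\{g(a)\mid a\in A_0,\ a\le u\},\qquad
g_+(u):=\sup\{g(b)\mid b\in A_0,\ b\ge u\}.
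\]
By \eqref{eq:quasi}, $\min\{g_-,g_+\}\le g$, with equality on $A_0$. This
minorant has bounded variation. So at almost every point of $A_0$ it has a
finite derivative, which is a Fr\'echet subgradient of $g$. Thus $A_0$ is null.
Countably many such sets cover $A$ up to a countable set, so $A$ is null.

Since $\delta$ was arbitrary, almost every point lies in arbitrarily short
wells. Vitali's covering theorem completes the proof.
\end{proof}

To apply this lemma in $X$, we minimize over concentric spheres. In infinite
dimensions all these minima must first be made to exist. The following
perturbation is in the spirit of Borwein and Preiss \cite{BP}, with finite sets
in place of single centers.

\begin{lemma}[attainment on all spheres]\label{lem:attain}
Suppose that the norm of $X$ is Fr\'echet differentiable away from $0$. Let $F$
be uniformly continuous on $B=\Bc(z;R)$ and let $\varepsilon>0$. There is an
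$\varepsilon$-Lipschitz function $\psi:B\to\R$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
\item For each $x\in B$ there is a Fr\'echet differentiable $\varphi:X\to\R$
with $\psi\le\varphi$ on $B$ and $\psi(x)=\varphi(x)$.
\item For each $t\in[0,R]$, $F+\psi$ attains its minimum on the sphere
$\{x\mid\|x-z\|=t\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a uniformly continuous $G:B\to\R$, the function
$m_G(t):=\inf_{\|e\|=1}G(z+te)$ is finite and continuous on $[0,R]$. Choose
$\eta_k>0$, $k\ge1$, such that
\[
4R\sum_k\eta_k\le\varepsilon,\qquad 4R^2\sum_{j>k}\eta_j\le\eta_k/k .
\]
Put $G_0:=F$ and suppose that $G_{k-1}$ has been defined. For each $t\in[0,R]$
choose a unit vector $e_t$ with
$G_{k-1}(z+te_t)<m_{G_{k-1}}(t)+\eta_k/k$. For all $t'$ near $t$ we still have
\[
G_{k-1}(z+t'e_t)+\eta_k|t'-t|^2<m_{G_{k-1}}(t')+\eta_k/k .
\]
By compactness of $[0,R]$, finitely many of the points $z+te_t$ form a set
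$A_k\subset B$ such that
\[
G_k:=G_{k-1}+\eta_k\dist(\cdot,A_k)^2\quad\text{satisfies}\quad
m_{G_k}\le m_{G_{k-1}}+\eta_k/k .
\]
Let $\psi:=\sum_k\eta_k\dist(\cdot,A_k)^2$. This function is
$\varepsilon$-Lipschitz on $B$. For (a), take
$\varphi=\sum_k\eta_k\|\cdot-a_k\|^2$, where $a_k\in A_k$ is nearest to $x$.
The series of derivatives converges uniformly on bounded sets.

For (b), put $G:=F+\psi$. Then $m_G\le m_{G_{k-1}}+2\eta_k/k$, whereas
\[
G(x)\ge m_{G_{k-1}}(t)+\eta_k\dist(x,A_k)^2\qquad(\|x-z\|=t).
\]
A minimizing sequence $(x_n)$ for $G$ on this sphere therefore satisfies
$\limsup_n\dist(x_n,A_k)^2\le2/k$ for every $k$. It is totally bounded, and the
limit of a subsequence is a minimizer.
\end{proof}

\begin{definition}[radial ubiquity]\label{def:ubi}
An open set $W\subset U$ is \emph{radially ubiquitous} if for each ball
$\Bc(z;R)\subset U$ there is $\kappa>0$ with the following property. For all
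$\gamma,\delta>0$ there are finitely many balls $\Bc(x_i;\rho_i)\subset W$ and
numbers $r_i$ such that
\[
0<2\rho_i\le r_i<\delta,\qquad r_i\le\kappa\,\omega(\rho_i),
\]
and the intervals $J_i:=[\|x_i-z\|-r_i,\|x_i-z\|+r_i]$ are disjoint subsets of
$(0,R)$ of total length at least $R/(1+\gamma)$.
\end{definition}

\begin{lemma}[almost stationary points]\label{lem:ubi}
Suppose that the norm of $X$ is Fr\'echet differentiable away from $0$. Let
$f\in C^\omega(U)$ satisfy $\Hm^1(\widehat D(f))=0$. For every $x^*\in X^*$ and
$k\in\mathbb N$, the set
\[
W(x^*,k):=\{x\in U\mid\Delta_{f-x^*}(x;r)<r/k\text{ for some }r\in(0,1/k)
\text{ with }\Bc(x;r)\subset U\}
\]
is open and radially ubiquitous.
\end{lemma}

\begin{proof}
Put $F:=f-x^*$. Whenever $\Bc(y;r')\subset\Bc(x;r)\subset U$,
\begin{equation}\label{eq:move}
\Delta_F(y;r')\le F(y)-F(x)+\Delta_F(x;r).
\end{equation}
Taking $r'=r-\|y-x\|$ shows that $W(x^*,k)$ is open.

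Fix $B=\Bc(z;R)\subset U$ and put $\varepsilon:=1/(5k)$. Let $\psi$ be given by
Lemma~\ref{lem:attain}. Let $x_t$ minimize $F+\psi$ on the sphere of radius $t$
about $z$, and put $g(t):=(F+\psi)(x_t)$. The function $g$ is continuous.

Suppose that $0<t<R$ and $a\in\fsub g(t)$. Take $\varphi$ from
Lemma~\ref{lem:attain}(a) at the point $x_t$. As $y\to x_t$,
\[
(F+\varphi)(y)\ge g(\|y-z\|)\ge(F+\varphi)(x_t)
+a\bigl(\|y-z\|-\|x_t-z\|\bigr)-o(\|y-x_t\|).
\]
Both $\varphi$ and $\|\cdot-z\|$ are Fr\'echet differentiable at $x_t$, so
$x_t\in\widehat D(f)$. Hence $\widehat D(g)$ lies in the image of
$\widehat D(f)$ under the $1$-Lipschitz map $\|\cdot-z\|$, and is null.

Let $\gamma>0$ and $0<\delta\le1/k$. Take the wells $J_i=[t_i-r_i,t_i+r_i]$ of
$g$ given by Lemma~\ref{lem:wells}, and write $x_i$ for $x_{t_i}$. Then $x_i$
minimizes $F+\psi$ on $\Bc(x_i;r_i)$, so
$\Delta_F(x_i;r_i)\le\varepsilon r_i$ by \eqref{eq:lip}.

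Choose $K$, independently of $\gamma$ and $\delta$, so that
$|F(x)-F(y)|\le K\omega(\|x-y\|)$ on $B$ and $K\omega(t)\ge2t$ on $[0,R]$.
Define $\rho_i$ by $K\omega(\rho_i)=\varepsilon r_i$. Then $\rho_i\le r_i/2$.
For $y\in\Bc(x_i;\rho_i)$, inequality \eqref{eq:move} gives
\[
\Delta_F(y;r_i/2)\le2\varepsilon r_i<(r_i/2)/k .
\]
Thus $\Bc(x_i;\rho_i)\subset W(x^*,k)$, and Definition~\ref{def:ubi} holds with
$\kappa=K/\varepsilon$.
\end{proof}

The next lemma is a version of the mass transference principle. The device of
spreading mass over many separated layers comes from \cite{BV}. We give a full
proof because $X$ need not carry a suitable ambient measure, and ubiquity is
available only in the radial variable.

\begin{lemma}[transference]\label{lem:transfer}
Let $W_1,W_2,\dots$ be radially ubiquitous subsets of $U$. For every nonempty
open $V\subset U$, the set $V\cap\bigcap_kW_k$ is not $\sigma$-finite for
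$\Hm^\omega$.
\end{lemma}

\begin{proof}
In this proof $A$ denotes a nonempty bounded set and $s:=\diam A$. For a closed
ball $B$ of radius $R$, put $\Phi_B(A):=\min\{1,s/R\}$ if $A$ meets $B$, and
$\Phi_B(A):=0$ otherwise.

\smallskip
\emph{Claim.} Let $B=\Bc(z;R)\subset U$, let $W$ be radially ubiquitous, and
let $\varepsilon>0$. There is a finite indexed family of closed balls
$B_i\subset B\cap W$ of radii less than $\varepsilon$, with weights $w_i>0$ of
sum $1$, such that, for all $A$,
\begin{equation}\label{eq:claim}
\sum_iw_i\Phi_{B_i}(A)\le\Phi_B(A)+\varepsilon\,\omega(s).
\end{equation}

Take $\kappa$ from Definition~\ref{def:ubi}. For $\gamma\in(0,1)$ and
$\delta\in(0,\varepsilon)$, call the corresponding family
$B_i=\Bc(x_i;\rho_i)\subset B\cap W$ a \emph{layer}. Give it the weights
\[
w_i:=|J_i|\Big/\sum_j|J_j|\le(1+\gamma)|J_i|/R,
\]
and put $\Psi(A):=\sum_iw_i\Phi_{B_i}(A)\le1$. Let $I$ be the set of indices
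for which $B_i$ meets $A$. We may assume that $I\ne\emptyset$, since otherwise
$\Psi(A)=0$. The image of $A$ under $\|\cdot-z\|$ lies in an interval $T$ of
length $s$, and $T$ meets the middle half of $J_i$ for every $i\in I$. We make
three estimates.

\emph{Large sets.} The disjoint intervals $J_i$, $i\in I$, lie within $2\delta$
of $T$, so their total length is at most $s+4\delta$. If
$s\ge\sigma:=4\delta/\gamma$, then, by \eqref{eq:concave},
\[
\Psi(A)\le(1+\gamma)^2\Phi_B(A)\le\Phi_B(A)+3\gamma\,\omega(s)/\omega(R).
\]

\emph{Small sets.} We have $\Psi(A)\le s/\min_i\rho_i$. Since
$\omega(s)/s\to\infty$, there is $\tau\in(0,\sigma)$, depending only on the
layer and $\gamma$, such that $\Psi(A)\le\gamma\,\omega(s)$ for $s\le\tau$.

\emph{All sets.} If $I$ has at least two elements, then $T$ contains at least a
quarter of each $J_i$, $i\in I$. Hence
$\Psi(A)\le\min\{1,8s/R\}\le8\omega(s)/\omega(R)$. If $I=\{i\}$, then
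\[
\Psi(A)\le\frac{4r_i}{R}\min\{1,s/\rho_i\}
\le\frac{4\kappa}{R}\,\omega(\rho_i)\min\{1,s/\rho_i\}
\le\frac{4\kappa}{R}\,\omega(s).
\]
So $\Psi(A)\le C\omega(s)$, where $C$ does not depend on $\gamma$ or $\delta$.

Now choose $L$ layers with the same $\gamma$, one after another, taking
$\delta$ so small each time that the intervals $(\tau,\sigma)$ of the layers
are disjoint. Combine them and divide all weights by $L$. A given $s$ lies in
at most one of these intervals. The left side of \eqref{eq:claim} is therefore
at most
\[
\Phi_B(A)+\bigl(\gamma+3\gamma/\omega(R)+C/L\bigr)\omega(s).
\]
Taking $\gamma$ small and $L$ large proves the claim.

\smallskip
Start with a closed ball $B_0\subset V$ of mass $1$, which forms generation
$0$. To obtain generation $k$, apply the claim with $W=W_k$ and
$\varepsilon=2^{-k}$ to every ball of generation $k-1$, and divide its mass
among its children according to the weights. Let $\Phi_k$ be the sum of the
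functions $\Phi_B$ over generation $k$, weighted by the masses. Then
\[
\Phi_k(A)\le\Phi_{k-1}(A)+2^{-k}\omega(s).
\]
The masses define a probability on the space of infinite branches of this
finitely branching tree. By completeness, each branch determines a point of
$B_0\cap\bigcap_kW_k$, and this point depends continuously on the branch. Let
$\mu$ be the image probability on $X$.

Let $\varrho_k$ be the least radius in generation $k$. Suppose that $A$ is
closed and $s>0$, and take $n\ge k$ with $2^{-n}<s$. Then $\Phi_n(A)$ is the
total mass of the balls of generation $n$ that meet $A$. Consequently,
\[
\mu(A)\le\Phi_n(A)\le\Phi_k(A)+2^{-k}\omega(s)
\le s/\varrho_k+2^{-k}\omega(s).
\]
In particular, $\mu$ has no atoms, and $\mu(A)\le2^{1-k}\omega(\diam A)$ for
all closed sets of sufficiently small diameter. Thus the outer $\mu$-measure of
any set $E$ is at most $2^{1-k}\Hm^\omega(E)$ for every $k$. Sets that are
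$\sigma$-finite for $\Hm^\omega$ are therefore $\mu$-null, whereas
$\mu(V\cap\bigcap_kW_k)=1$.
\end{proof}

\begin{theorem}[Fr\'echet--core alternative]\label{thm:alternative}
Let $X^*$ be separable, let $\omega$ be a non-Lipschitz modulus, and let
$f\in C^\omega(U)$. If $\Hm^1(\widehat D(f))=0$, then $D_*(f)$ is a dense
$G_\delta$ subset of $U$, and its intersection with every nonempty open subset
of $U$ is not $\sigma$-finite for $\Hm^\omega$.
\end{theorem}

\begin{proof}
Since $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$, the hypotheses
and conclusions are invariant under equivalent renormings. By (A1), we may
assume that the norm is Fr\'echet differentiable away from $0$. Let $(x_j^*)$
be dense in $X^*$. Because $\eth f(x)$ is closed,
\[
D_*(f)=\bigcap_{j,k}W(x_j^*,k).
\]
Apply Lemmas~\ref{lem:ubi} and~\ref{lem:transfer}.
\end{proof}

\begin{theorem}[lower bound on Asplund spaces]\label{thm:lower}
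Let $X\ne\{0\}$ be an Asplund space, let $\omega$ be a non-Lipschitz modulus,
and let $f\in C^\omega(U)$. For every nonempty open $V\subset U$, the set
$D(f)\cap V$ is not $\sigma$-finite for $\Hm^\omega$.
\end{theorem}

\begin{proof}
Suppose that it is. Then $\widehat D(f)\cap V$ is separable and has length
zero. By (A3) it is dense in $V$, so $X$ is separable. By (A1), $X^*$ is
separable. Theorem~\ref{thm:alternative}, applied on $V$, shows that the subset
$D_*(f)\cap V$ of $D(f)\cap V$ is not $\sigma$-finite, a contradiction.
\end{proof}

\section{Construction and sharpness}

The proof above uses only one radial direction, so one might expect a larger
bound in higher dimensions. The following construction rules this out. At each
stage the function is made to descend steeply toward a sparse family of
segments, and then along those segments toward the previous stage. For part
(a), each segment is replaced by a finite progression whose spacing is chosen
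separately from all the others.

\begin{theorem}[small core domains]\label{thm:example}
Let $X\ne\{0\}$ be a separable Banach space and let $\omega$ be a non-Lipschitz
modulus.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
\item If $h$ is a gauge with $\liminf_{t\downarrow0}h(t)/\omega(t)=0$, then
there is a bounded $f\in C^\omega(X)$ such that
$\Hm^h(\{\slope f<\infty\})=0$ and $\widehat D(f)$ is countable.
\item There is a bounded $f\in C^\omega(X)$ such that $\{\slope f<\infty\}$ is
contained in a countable union of line segments.
\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{node} is a pair $\nu=(a,v)\in X\times[0,\infty)$, with position $a$ and
value $v$. Put $c_k:=1-2^{-k-1}$ for $k\ge0$. We construct increasing sets of
nodes $\Sigma_k$, with sets of positions $S_k$, and define
\[
q_k(\nu,x):=v+c_k\omega(\|x-a\|),\qquad
f_k(x):=\inf_{\nu\in\Sigma_k}q_k(\nu,x).
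\]
Subadditivity gives $|f_k(x)-f_k(y)|\le\omega(\|x-y\|)$. We require that $S_k$
be closed and that, for some $\gamma_k>0$ and all $x\in X$,
\begin{equation}\label{eq:near}
\nu=(a,v)\in\Sigma_k,\quad q_k(\nu,x)\le f_k(x)+\gamma_k
\quad\Longrightarrow\quad\|x-a\|\le2^{-k}.
\end{equation}
To start, let $S_0$ be a maximal $\frac12$-separated set, let
$\Sigma_0:=S_0\times\{0\}$, and let
$\gamma_0:=c_0(\omega(1)-\omega(\frac12))$.

\smallskip
\emph{Step 1: passing from $k$ to $k+1$.} We suppress the dependence on $k$ of
the objects chosen in this step. Choose $0<\delta\le2^{-k}$ such that
\begin{equation}\label{eq:delta}
\omega(\delta)\le\gamma_k,\qquad
6\omega(\delta)\le2^{-k-2}\omega(2^{-k-1}).
\end{equation}
Let $(z_j)_{j\ge1}$ enumerate a maximal $\delta$-separated subset of $X$. For
each $j$ choose $(b_j,v_j)\in\Sigma_k$ with
\[
v_j+c_k\omega(\|z_j-b_j\|)\le f_k(z_j)+\omega(\delta).
\]
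By \eqref{eq:near}, $\|z_j-b_j\|\le2^{-k}$.

If $\dim X<\infty$, put $a_j:=z_j$. Otherwise choose $a_j\in\Bc(z_j;\delta)$
successively so that
\begin{equation}\label{eq:riesz}
\dist(a_j,Y_j)\ge\delta/2,\qquad
Y_j:=\operatorname{span}\{a_1,\dots,a_{j-1},b_1,\dots,b_j\}.
\end{equation}
This is possible because Riesz's lemma gives a unit vector $e$ with
$\dist(e,Y_j)\ge\frac12$, and then one of $z_j\pm\delta e$ works. In both cases
$L_j:=\|a_j-b_j\|\le2^{1-k}$.

For (b), put $\Theta_j:=[0,1]$. For (a), use
$\omega(2\rho)\le2\omega(\rho)$ and the hypothesis on $h$ to choose
$\rho_j\in(0,2^{-k}]$ with
\[
\omega(\rho_j)\le1,\qquad(k+3)\,h(2\rho_j)/\omega(\rho_j)\le2^{-k-j},
\]
and put
\[
N_j:=\lceil(k+1)/\omega(\rho_j)\rceil,\qquad
\Theta_j:=\{0,1/N_j,2/N_j,\dots,1\}.
\]
The $j$th \emph{chain of stage $k$} consists of the nodes
\[
\bigl(b_j+\theta(a_j-b_j),\ v_j+c_k\omega(\theta L_j)\bigr),
\qquad\theta\in\Theta_j .
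\]
Let $T_j$ be its compact set of positions. Let $\Sigma_{k+1}$ be the union of
$\Sigma_k$ and all these chains.

Assign to each $\nu=(a,v)\in\Sigma_{k+1}$ a \emph{parent} $\nu^-\in\Sigma_k$.
If $\nu\in\Sigma_k$, put $\nu^-:=\nu$. Otherwise select a chain containing
$\nu$ and put $\nu^-:=(b_j,v_j)$. Subadditivity of $\omega$ gives
\begin{equation}\label{eq:parent}
q_{k+1}(\nu,x)\ge q_k(\nu^-,x)+2^{-k-2}\omega(\|x-a\|).
\end{equation}
Thus $f_{k+1}\ge f_k$. On the other hand, given $x$, choose $j$ with
$\|x-z_j\|\le\delta$. The node with $\theta=1$ gives
\begin{equation}\label{eq:upper}
f_{k+1}(x)\le v_j+c_k\omega(L_j)+\omega(2\delta)
\le f_k(z_j)+4\omega(\delta)\le f_k(x)+5\omega(\delta).
\end{equation}
Put $\gamma_{k+1}:=\omega(\delta)$. If
$q_{k+1}(\nu,x)\le f_{k+1}(x)+\gamma_{k+1}$, then \eqref{eq:parent} and
\eqref{eq:upper} yield $2^{-k-2}\omega(\|x-a\|)\le6\omega(\delta)$. By
\eqref{eq:delta}, this proves \eqref{eq:near} for $k+1$.

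It remains to check that $S_{k+1}=S_k\cup\bigcup_jT_j$ is closed. In finite
dimensions the family $(T_j)$ is locally finite, because
$T_j\subset\Bc(z_j;1)$. In infinite dimensions it suffices to consider a
convergent sequence $y_n=b_{j_n}+\theta_n(a_{j_n}-b_{j_n})$ with $j_n$ strictly
increasing. Since $y_{n-1}$ and $b_{j_n}$ belong to $Y_{j_n}$,
\eqref{eq:riesz} gives $\|y_n-y_{n-1}\|\ge\theta_n\delta/2$. Hence
$\theta_n\to0$, and $\lim y_n=\lim b_{j_n}\in S_k$.

\smallskip
\emph{Step 2: the function and the exceptional set.} By \eqref{eq:delta} and
\eqref{eq:upper}, the functions $f_k$ increase uniformly to a bounded
$f\in C^\omega(X)$. Since the sets $\Sigma_k$ increase,
\begin{equation}\label{eq:node}
f(a)\le v\qquad\text{for every }(a,v)\in\bigcup_k\Sigma_k .
\end{equation}
Put $S:=\bigcup_kS_k$. This set is countable in case (a), and is a countable
union of segments in case (b).

Let $M_k:=\frac12\omega'_+(2^{1-k})$. By concavity and the non-Lipschitz
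condition, $M_k$ is nondecreasing and tends to infinity. Along a chain of stage
$k$, the value decreases toward $b_j$ by at least $M_k$ per unit of length.

In case (a), consecutive positions on such a chain are at distance
\begin{equation}\label{eq:spacing}
s_j:=L_j/N_j\le2\omega(\rho_j)/(k+1).
\end{equation}
Let $Z_k$ be the union of the balls $\Bc(a;\rho_j)$, where $a\in T_j$, over all
chains of stage $k$. These balls have diameter at most $2^{1-k}$, and
\[
\sum_j(N_j+1)\,h(2\rho_j)\le\sum_j(k+3)\,h(2\rho_j)/\omega(\rho_j)\le2^{-k}.
\]
Hence $Z:=\bigcap_m\bigcup_{k\ge m}Z_k$ is $\Hm^h$-null.

\smallskip
\emph{Step 3: points of finite lower scale slope.} Let $x\notin S$ and
$\slope f(x)<M<\infty$. We show that this is impossible in case (b), and that
it forces $x\in Z$ in case (a). Let $m$ be any integer with
\[
M_m>4(M+1),\qquad m+1\ge8(M+1).
\]
Since $S_m$ is closed, we can choose $r>0$ such that
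\[
r<\dist(x,S_m),\qquad\Delta_f(x;r)\le Mr,\qquad\omega(r/2)>2(M+1)r .
\]
Take $n>m$ with $2^{-n}\le r$, and take $\nu_n\in\Sigma_n$ with
$q_n(\nu_n,x)\le f_n(x)+\min\{r,\gamma_n\}$. Define its ancestors by
$\nu_k:=\nu_{k+1}^-$. By \eqref{eq:parent},
\begin{equation}\label{eq:anc}
q_k(\nu_k,x)\le f(x)+r\qquad(k\le n).
\end{equation}
The position of $\nu_n$ lies in $\Bc(x;r)$ by \eqref{eq:near}, and that of
$\nu_m$ does not. So there is $k$ with $m\le k<n$ such that $\nu_{k+1}=(a,v)$
has its position in this ball, while its parent does not. Then $\nu_{k+1}$
belongs to a chain of stage $k$, say the $j$th, with $\|x-b_j\|>r$.

By \eqref{eq:node}, $v\ge f(a)\ge f(x)-Mr$. Together with \eqref{eq:anc} and
$c_{k+1}\ge\frac12$, this gives
\begin{equation}\label{eq:close}
\omega(\|x-a\|)\le2(M+1)r .
\end{equation}
Therefore $\|x-a\|<r/2$ and $\|a-b_j\|>r/2$.

Suppose that we are in case (b), or in case (a) with $s_j\le r/2$. Then the
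chain contains a node $(a',v')$, with $a'$ between $a$ and $b_j$, such that
$r/4\le\|a-a'\|\le r/2$. Since $a'\in\Bc(x;r)$,
\[
f(x)-Mr\le f(a')\le v'\le v-M_kr/4\le f(x)+r-M_kr/4 .
\]
This contradicts $M_k>4(M+1)$, and (b) is proved.

In case (a) we must have $r<2s_j$. Then \eqref{eq:spacing} and
\eqref{eq:close} give
\[
\omega(\|x-a\|)\le\frac{8(M+1)}{k+1}\,\omega(\rho_j)\le\omega(\rho_j),
\]
so $x\in Z_k$. As $k\ge m$ and $m$ can be arbitrarily large, $x\in Z$. Thus
$\{\slope f<\infty\}\subset S\cup Z$, which is $\Hm^h$-null.

\smallskip
\emph{Step 4: Fr\'echet subgradients.} Let $x\notin S$. For each $n$ choose
$\nu=(a,v)\in\Sigma_n$ with
$q_n(\nu,x)\le f_n(x)+\min\{\gamma_n,\dist(x,S_n)\}$. Then
$0<\|x-a\|\le2^{-n}$, and by \eqref{eq:node},
\[
\frac{f(a)-f(x)}{\|a-x\|}\le1-\frac{\omega(\|a-x\|)}{2\|a-x\|}.
\]
The right side tends to $-\infty$ as $n\to\infty$. Hence
$\widehat D(f)\subset S$, which completes the proof of (a).
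\end{proof}

\begin{theorem}[exact gauge]\label{thm:exact}
Let $X\ne\{0\}$ be a separable Banach space and let $U\subset X$ be nonempty,
bounded and open. Let $\omega$ be a non-Lipschitz modulus and $h$ a gauge. The
following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item $\Hm^h(D(f))>0$ for every $f\in C^\omega(U)$.
\item For every $f\in C^\omega(U)$ and every nonempty open $V\subset U$, the
set $D(f)\cap V$ is not $\sigma$-finite for $\Hm^h$.
\item $X$ is Asplund and $\liminf_{t\downarrow0}h(t)/\omega(t)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (iii), $\Hm^h\ge c\,\Hm^\omega$ for some $c>0$, so
Theorem~\ref{thm:lower} gives (ii). Clearly (ii) implies (i).

Assume (i). The condition on $h$ follows from Theorem~\ref{thm:example}(a). If
$X$ is not Asplund, let $g$ be the norm in (A2). Then $-g\in C^\omega(U)$,
because $U$ is bounded. By \cite[Proposition 17(d)]{Voisei}, a proper convex
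function $g$ is Fr\'echet differentiable wherever $\eth(-g)$ is nonempty. Hence
$D(-g)=\emptyset$, contrary to (i).
\end{proof}

\section{Comparisons, examples, and applications}

\subsection{H\"older and continuous functions}

\begin{corollary}[minimal dimension]\label{cor:holder}
Let $X\ne\{0\}$ be a separable Asplund space and let $0<\alpha<1$. Every
$\alpha$-H\"older function $f:X\to\R$ satisfies $\dim_HD(f)\ge\alpha$. There is
one for which
\[
\dim_HD(f)=\dim_HD_*(f)=\alpha,
\]
the set $D_*(f)$ is residual, and $\widehat D(f)$ is countable.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower} with $\omega(t)=t^\alpha$. Apply
Theorem~\ref{thm:example}(a) with $h(t)=t^\alpha/\log(1/t)$ near $0$. The
resulting function has $\Hm^\beta(D(f))=0$ for all $\beta>\alpha$, and
$\widehat D(f)$ is countable. Theorem~\ref{thm:alternative} gives the
assertions about $D_*(f)$.
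\end{proof}

\begin{corollary}[length or category]\label{cor:category}
Let $X^*$ be separable and let $f$ be uniformly continuous on an open ball $U$.
Then $D(f)$ has positive length or is residual in $U$. In particular, the core
domain of a continuous function on $\R$ is never both null and meager.
\end{corollary}

\begin{proof}
A uniformly continuous function on a ball has a concave nondecreasing modulus
of continuity. Adding $\sqrt t$ makes it a non-Lipschitz modulus. Apply
Theorem~\ref{thm:alternative}.
\end{proof}

Both alternatives are needed. Corollary~\ref{cor:holder} gives a core domain of
length zero. When $\dim X\ge2$, Theorem~\ref{thm:example}(b) gives a meager
core domain of $\sigma$-finite length. The latter example also shows that, for
$\dim X\ge2$, the hypothesis of Theorem~\ref{thm:alternative} cannot be
weakened from zero length to $\sigma$-finite length.

\begin{example}[Brownian paths]
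Let $b$ be Brownian motion on $(0,1)$. For each fixed $t$, almost surely
$\liminf_{s\downarrow0}(b(t+s)-b(t))/s=-\infty$. By Fubini's theorem,
$\widehat D(b)$ is almost surely null. The path is almost surely
$\alpha$-H\"older for every $\alpha<\frac12$. Theorem~\ref{thm:alternative}
shows that, almost surely, $\eth b(t)=\R$ on a residual set of times of
Hausdorff dimension at least $\frac12$.
\end{example}

\subsection{Neighboring statements}

\begin{example}[lower semicontinuity is not enough]
Let $f=0$ at irrational points and $f(p/q)=-q^{-1/2}$ for fractions in lowest
terms with $q\ge1$. This function is lower semicontinuous, and every rational
is a local minimizer. If $x$ is irrational and $0<r\le1$, then $[x-r,x+r]$
contains a fraction with denominator $\lceil1/r\rceil\le2/r$. Hence
$\Delta_f(x;r)\ge\sqrt{r/2}$, and $D(f)=\mathbb Q$. So, in the lower
semicontinuous setting of \cite[Theorem 7]{Voisei}, the core domain can be
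countable.
\end{example}

\begin{remark}[all scales, or both sides]
The lower bound needs both relaxations of differentiability that are built into
the core. If the one-sided estimate is imposed at all small scales, the domain
is $\widehat D(f)$, which can be countable by Corollary~\ref{cor:holder}. If a
two-sided estimate is imposed along a sequence of scales, one obtains the set
$\mathcal D_f(x)$ of Dymond and Maleva \cite{DM}. That set can be empty
everywhere. Indeed, for large $\lambda$, the $\alpha$-H\"older function
$\sum_k\lambda^{-\alpha k}\sin(\lambda^kt)$ oscillates by at least
$cr^\alpha$ on every interval of small length $r$; see
\cite[Chapter 11]{Falconer}.
\end{remark}

\subsection{The Lipschitz endpoint}

A set $P\subset\R^n$ is \emph{uniformly porous} if there are $\lambda,r_0>0$
such that every ball $\Bc(x;r)$ with $x\in P$ and $0<r\le r_0$ contains an open
ball of radius $\lambda r$ disjoint from $P$. The next theorem is an analogue
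for the core of Zahorski's description of nondifferentiability sets on the line
\cite{Zahorski}. Its two ingredients are known: affine approximation on balls
of proportional radius \cite{BJLPS}, and the construction of
nonsubdifferentiable functions from porous sets, for which see \cite{PS}.

\begin{theorem}[Lipschitz core domains]\label{thm:lipschitz}
A set $E\subset\R^n$ equals $\R^n\setminus D(f)$ for some Lipschitz function
$f:\R^n\to\R$ if and only if it is a countable union of closed uniformly porous
sets.
\end{theorem}

\begin{proof}
Let $f$ be Lipschitz, with constant $1$ after rescaling. By \eqref{eq:lip}, its
core subgradients have norm at most $1$. Put
$\beta(x;r):=\min_{\|p\|\le1}\Delta_{f-p}(x;r)/r$. Compactness of the unit ball
shows that $x\in D(f)$ if and only if $\liminf_{r\downarrow0}\beta(x;r)=0$.
Thus $\R^n\setminus D(f)$ is the union of the closed sets
\[
E_j:=\{x\mid\beta(x;r)\ge1/j\text{ for all }0<r\le1/j\}.
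\]
Suppose that $E_j$ is not uniformly porous. Then there are balls
$\Bc(x_i;r_i)$, with $r_i\le1/j$, in which every open ball of radius $r_i/i$
meets $E_j$. Along a subsequence, the functions
$f_i(u):=(f(x_i+r_iu)-f(x_i))/r_i$ converge uniformly on the unit ball to a
$1$-Lipschitz function $g$. Choose an interior point $u$ at which $g$ has a
gradient $p$. Choose $\rho>0$ with $\|u\|+2\rho<1$ and
$\Delta_{g-p}(u;\rho)<\rho/(2j)$. For large $i$ and all $u'$ with
$\|u'-u\|<1/i$, we have $\Delta_{f_i-p}(u';\rho)<\rho/j$. Hence
$x_i+r_iu'\notin E_j$ for all these $u'$, a contradiction.

Conversely, we may assume that $E=\bigcup_{j\ge1}E_j$, where each $E_j$ is
nonempty, closed, and uniformly porous with constant $\lambda_j$. The
regularized distance \cite[Chapter VI]{Stein} provides $1$-Lipschitz functions
$d_j$ that vanish on $E_j$, are smooth off $E_j$, and satisfy
$d_j\ge c\dist(\cdot,E_j)$ with $c=c(n)>0$. If $x\in E_j$ and $r$ is small,
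there is $y\in\Bc(x;r)$ with $d_j(y)\ge c\lambda_jr$. Averaging over $y$ and
$2x-y$ gives
\[
\Delta_{-d_j-p}(x;r)\ge\kappa_jr\quad\text{for every }p\in\R^n,
\qquad\kappa_j:=c\lambda_j/2 .
\]
Choose $\varepsilon_j>0$ with
$\sum_{i>j}\varepsilon_i\le\varepsilon_j\kappa_j/2$, and put
$f:=-\sum_j\varepsilon_j(d_j-d_j(0))$. This function is Lipschitz.

Off $E$ every term is differentiable and the Lipschitz constants of the tails
tend to zero, so $f$ is differentiable there. If $x\in E$, let $j$ be the least
index with $x\in E_j$. The earlier terms are differentiable at $x$, and the
later ones have total Lipschitz constant at most $\varepsilon_j\kappa_j/2$. By
\eqref{eq:lip}, $\slope(f-p)(x)\ge\varepsilon_j\kappa_j/2$ for every $p$. Hence
$\R^n\setminus D(f)=E$.
\end{proof}

The contrast with the Lipschitz case is abrupt when $n\ge2$. The core domain of
a Lipschitz function on $\R^n$ is a dense $G_\delta$ set of full measure. For
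any non-Lipschitz modulus, however close to linear,
Theorem~\ref{thm:example}(b) confines it to countably many segments.

\section{Conclusion and further directions}

For the Fr\'echet subdifferential, H\"older continuity does not force more than
countably many points of subdifferentiability. For the core, a non-Lipschitz
modulus of continuity is itself the optimal Hausdorff gauge of the domain, in
every nonzero separable Asplund space. Testing affine support along a sequence
of scales thus gives an existence theorem that cannot be obtained from the
inclusion $\fsub f\subset\eth f$ alone.

Three questions remain open here. First, Theorem~\ref{thm:lipschitz} uses
compactness in both the space and its dual, and we have no description of the
core domains of Lipschitz functions on $\ell_2$. Second, the core is defined in
\cite{Voisei} for every compatible metric, and the optimal gauge should depend
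on the shape of the metric balls. Third, Theorem~\ref{thm:alternative} produces
points at which every slope is supported along its own sequence of scales. It
does not decide when one sequence serves a whole ball of slopes, as in the
uniform core balls of \cite{Voisei}.

\end{document}
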